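# The Worst-Case Likelihood Cost of Stable Surrogates for Flexible Classifiers with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much likelihood is lost when a fairness constraint is replaced by a stable surrogate, meaning a per-example objective whose minimizer is unique and varies continuously with the data. We work at the population level, with unrestricted scores, binary labels, two groups, and either demographic parity or equality of opportunity. There are distributions on which an exactly fair model has cross-entropy near $L\le 0.11$ bits, yet every stable surrogate that reaches fairness pays nearly the binary entropy $H(L)\sim L\log_2(1/L)$. We find the exact worst case as a function of the unconstrained and constrained optimal losses, and show that convex objectives attain it whenever the optimal fair decision has no ties. The log-sigmoid and sigmoid surrogates of Bendekgey & Sudderth fall short of this limit: for demographic parity, they can pay almost a full bit when the optimum is almost zero.

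## 1 Introduction

Classifiers used in lending, hiring, and medicine often report both a decision and a probability. Fairness requirements usually govern the decision. *Demographic parity* asks that two groups be accepted at similar rates, while *equality of opportunity* asks the same of one class within each group [7]. The probability also matters, because it tells a human reviewer which decisions deserve a second look.

Bendekgey & Sudderth [3] formalize fair training as minimizing cross-entropy subject to such a constraint. They show that some earlier relaxations of the constraint diverge, and propose three better-behaved surrogates that scale to deep networks. In their experiments, the convex surrogate with the strongest guarantees has poorer likelihood, which they conjecture is caused by its penalty on confident outputs. Could a better surrogate be just as stable and avoid this cost?

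We prove that in the worst case it cannot, and find exactly how much of the cost can be removed. We study the population problem for arbitrarily flexible models. Our lower bound covers every per-example objective with unique and continuous minimizers, even a non-convex one designed with full knowledge of the distribution. On our examples, such an objective must be at least as confident about many decisions that fairness overturns as about the bulk of the decisions it leaves alone.

A matching upper bound holds when the optimal fair decision has no ties. When the constrained optimum loses $L\le0.11$ bits, the best stable surrogate therefore loses $H(L)$ bits in the worst case. The lower bound extends to well-conditioned objectives that are not sums over examples and, as $L\to0$, to random mixtures of stable models. To our knowledge, these are the first bounds on this likelihood gap that apply to all stable surrogates.

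## 2 Background: Fair Classification with Flexible Models

Let $P$ be a distribution of features $X$, group $S\in\{a,b\}$, and label $Y\in\{0,1\}$, with marginals $p_s$ and $p_{sy}>0$. A model is any measurable score $f(x)$. It accepts when $f(x)>0$ and reports the probability $\sigma(f(x))$, where $\sigma(r)=1/(1+\exp(-r))$. Its loss in bits and its fairness discrepancy are

$$\mathcal L(f)=\mathbb E\big[-Y\log_2\sigma(f(X))-(1-Y)\log_2\sigma(-f(X))\big],\qquad \Delta(f)=\mathbb E\big[k_{SY}1_{\{f(X)>0\}}\big].$$

For demographic parity (DP), $k_{ay}=1/p_a$ and $k_{by}=-1/p_b$. For equality of opportunity (EO), we compare false positive rates, so $k_{a0}=1/p_{a0}$, $k_{b0}=-1/p_{b0}$, and $k_{s1}=0$. The unconstrained and constrained optima are

$$B(P)=\inf_f\mathcal L(f),\qquad L_\epsilon(P)=\inf\{\mathcal L(f):|\Delta(f)|\le\epsilon\}.\tag{1}$$

The second is the population form of the target problem in [3, Eq. (3)]. We write $H$ for the binary entropy in bits.

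Let $\pi(x)$ be the posterior distribution of $(S,Y)$ given $x$, and define

$$\xi(x)=2P(Y=1\mid x)-1,\qquad c(x)=\mathbb E[k_{SY}\mid x].$$

The unconstrained classifier accepts when $\xi>0$, and has discrepancy $\Delta_0=\Delta(\xi)$. The most accurate fair decisions threshold $\xi-\lambda c$ [17].

We call $P$ *tie-free at $\epsilon$* if some $\lambda\ge0$ has $P(\xi=\lambda c)=0$ and $\Delta(\xi-\lambda c)=\epsilon$. This is automatic when $\Delta_0>\epsilon$ and every event $\{\xi=\lambda c\}$ is null. In that case $\Delta(\xi-\lambda c)$ is continuous in $\lambda$, and tends to $\mathbb E[c1_{\{c<0\}}]<0$.

### 2.1 Stable Surrogates

A *per-example objective* has the form $\mathbb E[h_{SY}(f(X))]$ for four functions $h_{sy}:\mathbb R\to\mathbb R$. These functions absorb the predictive loss, the surrogate, the multiplier, and any re-weighting.

**Definition.** The objective is *stable* if, for every posterior $\pi$ with positive entries, $\sum_{s,y}\pi_{sy}h_{sy}(r)$ has a unique minimizer $F(\pi)$, and $F$ is continuous. A *stable model* is a minimizer of some stable objective.

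Stability asks for more than the absence of divergence, but the proposals of [3] satisfy it.

**Log-sigmoid sums and differences.** The sum relaxation gives a strictly convex pointwise objective that grows at both ends, and is therefore stable. The same holds for cross-entropy plus any non-negative convex penalty. It also holds for the difference relaxation throughout the range where [3] rules out divergence: $\lambda\le\min\{p_a,p_b\}$ for DP, and $\lambda\le p_{b0}$ for EO.

**Sigmoids.** The sigmoid objective need not be convex in $r$. However, it is strictly convex in $\sigma(r)$ and grows at both ends, so it is stable for every multiplier.

### 2.2 Other Related Work

**Failures to Reach Fairness.** Lohaus et al. [15] and Yao et al. [24] show that satisfying a relaxed constraint may leave a model unfair. Woodworth et al. [22] give computational barriers for fair linear predictors. We place no limit on computation or model capacity, and bound the loss of surrogates that do reach fairness.

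**Calibration and Fairness.** Calibrated probabilities are incompatible with some fairness criteria [11, 19]. Those results describe a cost of the constraint itself. Our benchmark $L_\epsilon(P)$ already pays that cost, and we measure what the surrogate adds.

**Property Elicitation.** The minimizer of an expected loss has convex level sets [18, 12]. When it is scalar and continuous, it is also monotone along line segments [12, 21]. Lemma 1 below is this known fact. Finocchiaro [5] uses elicitation to decide when a fairness regularizer changes optimal decisions. We use it to obtain quantitative bounds on the loss.

## 3 A Lower Bound for All Stable Surrogates

### 3.1 The Geometry of Stable Scores

A function $F$ on a convex set has the *betweenness property* if $F(z)$ lies between $F(p)$ and $F(q)$ whenever $z$ lies on the segment $[p,q]$.

**Lemma 1.** *A continuous function with convex level sets has the betweenness property. In particular, the minimizer $F$ of a stable objective has it, as does any non-decreasing transformation of $F$.*

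Betweenness ties confidence to decisions. Suppose a large population of almost certain positives has its posterior inside a triangle. Two corners of the triangle are rejected. The third is a small population of negatives who must be accepted for the sake of fairness. If the large population is accepted, that third corner must receive at least as high a score. The model is then either under-confident on many people or confidently wrong on a few. Our construction forces most overturned decisions into this position.

### 3.2 The Cost of Stability

For $0\le B\le L$ with $L>0$, let $\omega\in[0,\frac12]$ solve $H(\omega)=B/L$. Define

$$e(B,L)=L(1-\omega),\qquad \Psi(B,L)=\min\Big\{H\big(\min\{e(B,L),\tfrac12\}\big),\ \frac{1+B}{2}\Big\}.\tag{2}$$

Note that $\Psi(0,L)=H(L)$ for $L\le0.11$, and $\Psi(B,L)\le H(L)$ for $L\le\frac12$. All proofs are in the supplement.

**Theorem 1** (Lower bound for DP and EO). *Let $0\le B<L\le1$ and $\gamma>0$. There is a finitely supported distribution $P$, tie-free at $0$, with*

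$$\Delta_0>0,\qquad |B(P)-B|\le\gamma,\qquad L_0(P)\le L+\gamma,$$

*such that for all $\rho\ge0$, every stable model with $\Delta(f)\le\rho\Delta_0$ has*

$$\mathcal L(f)\ge(1-2\rho)\,\Psi(B,L)-\gamma.$$

*The bound also holds for any non-decreasing transformation of a stable model.*

The distribution is fixed before the objective is chosen, so tuning the surrogate cannot help. Temperature scaling, isotonic recalibration, and threshold shifts are covered by the last sentence. Exact fairness is not needed either: removing three quarters of the discrepancy already costs about $\Psi/2$.

The sharp constant in Theorem 1 comes from a distribution with very small $\Delta_0$. A gap of the same order appears when the discrepancy is as large as the loss of a fair model.

**Theorem 2** (Large discrepancy for DP). *Let $0<\delta\le0.045$ and $\gamma>0$. There is a finitely supported $P$ with $|\Delta_0-\delta|\le\gamma$ and $L_0(P)\le\delta+\gamma$, such that for all $\rho\ge0$, every stable model with $\Delta(f)\le\rho\Delta_0$ has*

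$$\mathcal L(f)\ge\tfrac12(1-2\rho)H(2\delta)-\gamma.$$

For example, a four-point gap in acceptance rates can be closed at a total loss of about $0.04$ bits, while every stable model that closes it loses more than $0.2$ bits.

### 3.3 Related Work: Consistency of Fairness Surrogates

Song et al. [20] characterize when a surrogate recovers the optimal fair *decision*, and bound the excess fairness-penalized error by the excess surrogate risk. Those guarantees concern the sign of $f$. Theorem 1 shows that no stable objective, however it is tuned, can extend them to the cross-entropy problem (1) on all distributions.

Kim et al. [10] do prove convergence to the constrained cross-entropy optimum, under smoothness assumptions, using a non-convex ramp of shrinking width. Sharpened smooth surrogates are studied in [24, 9]. Theorem 1 shows what any such approach must give up. On our distribution for $B=0$, $L\le0.11$, and small $\gamma$, per-example objectives whose minimizers approach both fairness and the optimal loss must eventually be unstable.

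## 4 Optimal and Suboptimal Relaxations

### 4.1 Shifted Log-Sigmoid Sums Attain the Bound

**Theorem 3** (Upper bound for DP and EO). *Let $P$ be tie-free at $\epsilon$, with $B(P)=B$ and $L_\epsilon(P)\le L$ for some $L>0$. For every $\gamma>0$, there is a stable objective with convex, non-negative $h_{sy}$ whose minimizer satisfies $|\Delta(f)|\le\epsilon$ and $\mathcal L(f)\le\Psi(B,L)+\gamma$.*

Because $\Psi$ is continuous, Theorems 1 and 3 identify it as the exact worst case for tie-free distributions at $\epsilon=0$.

To reach the first term of (2), we shift and sharpen the log-sigmoid to $g(r)=-\ln\sigma(-\kappa(r+T))$. We use it for both prediction and fairness:

$$h_{sy}(r)=\big(2-y+\lambda\max\{k_{sy},0\}\big)\,g(r)+\big(1+y+\lambda\max\{-k_{sy},0\}\big)\,g(-r).\tag{3}$$

With $\lambda$ and $T$ tuned to $P$, the minimizer makes the most accurate fair decisions. As $\kappa$ grows, it reports the same confidence $\sigma(T)$ for all of them. The second term of (2) is reached by accepting everyone or rejecting everyone, and keeping the correct probabilities where they agree with that decision.

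**Related Work: Hinge Losses and Reductions.** Eq. (3) combines the sum construction of [23, 3] with the cost-sensitive view of [1, 17]. Its limit is a hinge loss, whose minimizer is known to take two values [14]. Our contribution is to show that these simple strategies are worst-case optimal for likelihood.

### 4.2 Standard Surrogates Can Lose a Full Bit

**Theorem 4** (Standard surrogates for DP). *For every $\gamma>0$, there is a six-point distribution, tie-free at $0$, with $\Delta_0>0$ and $L_0(P)\le\gamma$, on which the following holds. For the linear, log-sigmoid difference, log-sigmoid sum, and sigmoid Lagrangians of [3], and every $\lambda\ge0$, any minimizer with $\Delta(f)\ne\Delta_0$ has $\mathcal L(f)\ge1-\gamma$.*

One bit is the loss of always reporting probability $\frac12$. The worst-case loss of these surrogates can thus be improved from at least one bit to $H(L)$, for $L\le0.11$, and no further without giving up stability.

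### 4.3 Beyond Sums and Single Models

Some penalties compare entire score distributions and are not sums over examples. Let $\mathcal W(f,f')$ be the 1-Wasserstein distance between the laws of $f(X)$ and $f'(X)$ given $(S,Y)$, averaged over $(S,Y)$. We call a model $f$ with values in a compact interval $I$ *well-conditioned* if there are an objective $J$ and a constant $C>0$ such that, for all $I$-valued $f',f''$,

$$|J(f')-J(f'')|\le C\,\mathcal W(f',f''),\qquad J(f')\ge J(f)+\tfrac1C\,\mathbb E\big[(f'-f)^2\big].\tag{4}$$

This includes the minimizer, over $I$-valued scores, of cross-entropy plus any convex $\mathcal W$-Lipschitz penalty. It also includes non-convex $\mathcal W$-Lipschitz objectives that grow quadratically away from their minimizer.

**Theorem 5** (Non-decomposable objectives). *Theorem 1 holds with well-conditioned models in place of stable models, if we drop the requirements that $P$ be finitely supported and tie-free. The distribution does not depend on $I$, $J$, or $C$.*

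Other methods return a random mixture of models that is fair only on average [1, 4]. This does not change the leading term of the cost.

**Theorem 6** (Random mixtures). *For DP and EO, there are finitely supported distributions $P_L$, tie-free at $0$, such that as $L\to0$ we have $L_0(P_L)\le(1+o(1))L$, and every randomly drawn stable model $f$ with $\mathbb E\,\Delta(f)\le0$ has $\mathbb E\,\mathcal L(f)\ge(1-o(1))H(L)$.*

## 5 Analysis of Results

**The Cost of Guarantees.** Penalizing confidence may well explain the likelihoods observed in [3]. Our results show that in the worst case the cost goes deeper. Any stable model that grows more confident on the majority must also grow more confident on decisions that it overturns.

**Cheap Fairness Can Be Expensive.** As $L\downarrow B$, the constraint becomes free, but $\Psi$ tends to $\min\{H(B/2),(1+B)/2\}$. With $B=0.16$, a perfectly fair model may lose barely more than $0.16$ bits while every fair stable model loses over $0.4$. No finite approximation ratio for the *excess* loss is possible.

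**Two Outputs Avoid the Cost.** The low-loss fair models in our examples depend only on $\xi$ and $c$. A network that estimates both, like the two-headed model of Lohaus et al. [16] for DP, can build them by non-linear post-processing. This makes explicit use of inferred group membership, a practice to which [3] objects on ethical grounds.

**Limitations.** Our bounds are worst-case statements about population minimizers, and we report no experiments. The examples behind Theorems 1 and 2 place much of their mass very near the fair decision boundary, so typical data may show a smaller gap. Restricted architectures, weight decay, and early stopping can produce models that our definitions do not cover. The lower bounds concern likelihood, not accuracy.

## 6 Discussion

Stable surrogates can make optimal fair decisions, but cannot always attach near-optimal probabilities to them. For flexible models on tie-free distributions, the worst-case loss at exact fairness is $\Psi(B,L)$. In that worst case, nothing improves on reporting a constant confidence or making a constant decision. Doing better requires assumptions on the data, an unstable objective, or an approach outside our framework, such as a second output.

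# Supplement

## A Conditions that Force High Loss

**Proof of Lemma 1.** Suppose $z\in[p,q]$ and $F(z)>r=\max\{F(p),F(q)\}$. By continuity, $F$ takes the value $r$ on both $[p,z]$ and $[z,q]$. Convexity of that level set gives $F(z)=r$, a contradiction. The lower bound is symmetric.

For a stable objective, a score that is optimal for two posteriors is optimal for each of their mixtures. Uniqueness then makes the level sets convex. Non-decreasing maps preserve betweenness. $\square$

Applying betweenness twice shows that on a triangle, $F$ lies between its smallest and largest corner values.

**Cells.** For small $\nu>0$, let $Q=\{(\xi,u):|\xi|\le1-\nu,\ |u|<1\}$. Feature values are points of $Q$, which we call cells, with posteriors

$$\pi_{a1}=\pi_{b1}=\frac{1+\xi}{4},\qquad \pi_{a0}=\frac{1-\xi+\nu u}{4},\qquad \pi_{b0}=\frac{1-\xi-\nu u}{4}.\tag{5}$$

This map is affine and has positive entries. Every stable model is therefore the restriction to the support of a function $F$ on $Q$ with the betweenness property.

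Our distributions consist of pairs $\pm p$, where $p$ has $\xi>0$ and each of the two cells has mass $m_p/2$. Thus $p_{sy}=\frac14$, and $c=\nu u$ for DP while $c=2\nu u$ for EO. For both criteria, $\Delta$ is a fixed positive multiple of

$$D=\sum_p d_p\,m_p\,u_p,\qquad d_p=1_{\{F(p)>0\}}-1_{\{F(-p)>0\}}.\tag{6}$$

A cell is *overturned* if its decision differs from the unconstrained one. The pair $\pm p$ has $1-d_p$ overturned cells. At an overturned cell, the conditional loss is at least one bit and grows with $|F|$.

We now state a more general form of Theorem 1.

**Theorem 7** (General case of the lower bound). *Let $0\le B<L$ with $e=e(B,L)<\frac12$. Let $\alpha\in(0,1)$, and let $K$ be a positive integer. For small $\nu$ there are distributions $P_\nu$ on $2K+4$ cells, tie-free at $0$ and with $\Delta_0>0$, such that as $\nu\to0$:*

*(1) $B(P_\nu)\to(1-\alpha)B$ and $L_0(P_\nu)\le(1-\alpha)L+o(1)$.*

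*(2) Uniformly over $\rho\ge0$ and over all $F$ on $Q$ with the betweenness property and $\Delta(F)\le\rho\Delta_0$,*

$$\mathcal L(F)\ge(1-\alpha)(1-2\rho-1/K)\,\Psi(B,L)-o(1).$$

**Construction.** Take $\omega<\frac12$ as in (2). Let $\zeta=(1-2\omega)(1-3\nu)$, and let $v_j=\nu^{2(K+1-j)}$ for $j=1,\dots,K$. We use the following pairs.

| Pair | $\xi$ | $u$ | Mass |
|---|---|---|---|
| $M$ | $1-2\nu$ | $\alpha(1-2\nu)$ | $(1-\alpha)(1-L)$ |
| $W_j$ | $\xi_j=\zeta-v_j$ | $\alpha\zeta$ | $(1-\alpha)L/K$ |
| $A$ | $1-2\nu$ | $-(1-\alpha)\big[(1-L)(1-2\nu)-L\zeta\big]$ | $\alpha$ |

The bracket tends to $1-2e>0$. For small $\nu$, all cells lie in $Q$, each $\xi_j$ is positive, and $u_A<0$. The linear function $v=u/\alpha-\xi$ satisfies

$$v(M)=0,\qquad v(W_j)=v_j,\qquad v(A)\le-\tfrac12.$$

Let $\mu_M=m_Mu_M$, $\mu_W=\alpha(1-\alpha)L\zeta$, $d_j=d_{W_j}$, and $\bar d=\frac1K\sum_jd_j$. Then $\mu_M>\mu_W>0$, and

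$$D=d_M\mu_M+\bar d\,\mu_W-d_A(\mu_M-\mu_W).\tag{7}$$

**Lemma 2.** *For small $\nu$, every $F$ with the betweenness property satisfies the following.*

*(1) If $d_M=1$ and $d_j=-1$, then $F(-W_i)\ge F(M)$ and $F(W_i)\le F(-M)$ for all $i>j$.*

*(2) If $d_M=0$ and $d_A=1$, then $d_j\le0$ for all $j$.*

**Proof of Lemma 2.** (1) Let $t=(1-\nu)/\xi_j>1$ and $V=tW_j$. Since $t$ stays bounded as $\nu\to0$, we may assume $t\nu\le\frac12$. Then $\pm V\in Q$.

By hypothesis, $F(W_j)\le0<F(-W_j)$. Since $W_j\in[-W_j,V]$ and $-W_j\in[W_j,-V]$, betweenness gives

$$F(V)\le0<F(-V).$$

For $i>j$, the segment from $V$ to $-W_i$ meets the line $v=0$ at

$$Z=(1-\beta)V-\beta W_i,\qquad \beta=\frac{tv_j}{tv_j+v_i}\le t\nu^2\le\frac\nu2.$$

Hence $\xi(Z)\ge1-\nu-2\beta\ge1-2\nu$, so $M\in[-M,Z]$. This places $M$ in the triangle with corners $-M$, $V$, and $-W_i$. The first two corners have $F\le0$, while $F(M)>0$. Therefore $F(-W_i)\ge F(M)$.

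Likewise, $-M$ lies in the triangle with corners $M$, $-V$, and $W_i$. The first two have $F>0$, while $F(-M)\le0$. Therefore $F(W_i)\le F(-M)$.

(2) Write $-W_j=\beta A+(1-\beta)Z$ with $\beta=v_j/|v(A)|\le2\nu^2$. Then $v(Z)=0$ and

$$|\xi(Z)|\le\frac{1-3\nu+2\nu^2}{1-2\nu^2}\le1-2\nu.$$

So $-W_j$ lies in the triangle $(M,-M,A)$, and $W_j$ lies in the triangle $(M,-M,-A)$. By hypothesis $A$ is accepted, $-A$ is rejected, and $\pm M$ receive the same decision. If $\pm M$ are accepted, so is $-W_j$. If they are rejected, so is $W_j$. Either way $d_j\le0$. $\square$

**Proof of Theorems 1 and 7.** We begin with part (1) of Theorem 7. The unconstrained classifier has every $d_p=1$, so its value of $D$ is $2\mu_W>0$.

The ratio $u/\xi$ is negative at $A$, equals $\alpha$ at $M$, and exceeds $\alpha$ at every $W_j$. Some rule $\xi-\lambda c$ therefore has no ties and gives $d_M=d_A=1$ and all $d_j=-1$. By (7) it has $D=0$, so $P_\nu$ is tie-free at $0$.

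The same decisions are made by using the true log-odds on $\pm M$ and $\pm A$, and scores arbitrarily close to zero on $\pm W_j$. This gives $L_0(P_\nu)\le(1-\alpha)L+H(\nu)$. The label entropy at $\pm W_j$ tends to $H(\omega)=B/L$, so $B(P_\nu)\to(1-\alpha)B$.

For part (2), we have $D\le2\rho\mu_W$, and we may assume $2\rho+1/K<1$. Let $\ell_p$ be the conditional loss at cell $p$. Discarding the loss at $\pm A$,

$$\frac{\mathcal L(F)}{1-\alpha}\ge\frac1{2K}\sum_{i=1}^K\Big(\big[(1-L)\ell_M+L\ell_{-W_i}\big]+\big[(1-L)\ell_{-M}+L\ell_{W_i}\big]\Big).\tag{8}$$

Consider the three values of $d_M$ separately.

*Case $d_M=1$.* Eq. (7) gives $D\ge(1+\bar d)\mu_W$, so $\sum_j(1+d_j)\le2\rho K$. At most $2\rho K$ indices have $d_j\ne-1$, and hence some $j\le2\rho K+1$ has $d_j=-1$. Lemma 2(1) then applies to at least $(1-2\rho-1/K)K$ indices $i$.

For such an $i$, lowering the score of $-W_i$ to $F(M)>0$ cannot increase its loss. This is the pooling step of isotonic regression [2]. The loss of a shared score is at least the entropy of the pooled labels, since cross-entropy is a proper loss [6]. Thus

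$$(1-L)\ell_M+L\ell_{-W_i}\ge H\Big((1-L)\nu+L\,\frac{1+\xi_i}{2}\Big)=H(e)-o(1).$$

The second bracket in (8) obeys the same bound. So (8) is at least $(1-2\rho-1/K)H(e)-o(1)$.

*Case $d_M=-1$.* Both of $\pm M$ are overturned, and each $\pm W_i$ pays at least its label entropy. So (8) is at least $1-L+B-o(1)$. Since $H(\omega)\ge2\omega$, we have $2L-B=L(2-H(\omega))\le2e<1$. This rearranges to $1-L+B>(1+B)/2$.

*Case $d_M=0$.* If $d_A\le0$, then (7) gives $D\ge\bar d\mu_W$, so $\bar d\le2\rho$. If $d_A=1$, Lemma 2(2) gives $\bar d\le0$. In both cases a fraction $(1-\bar d)/2\ge\frac12-\rho$ of the cells $\pm W_i$ is overturned, as is one of $\pm M$. Up to $o(1)$, (8) is at least

$$\frac{1-L}{2}+B+\Big(\frac12-\rho\Big)(L-B)=\frac{1+B}{2}-\rho(L-B)\ge(1-2\rho)\frac{1+B}{2}.$$

Each case gives the bound in Theorem 7.

When $e<\frac12$, Theorem 1 follows from Lemma 1 by taking $\alpha$ and $1/K$ small, and then $\nu$ small. Suppose instead that $e\ge\frac12$. The function $e(B,\cdot)$ is continuous and tends to $B/2<\frac12$ as its argument decreases to $B$. Choose $L'\in(B,L)$ with $e(B,L')<\frac12$ and $H(e(B,L'))\ge(1+B)/2$. Then $\Psi(B,L')=\Psi(B,L)$, and we apply the result to $L'$. $\square$

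**Proof of Theorem 2.** Use the same cells and masses with $B=0$, $L=2\delta$, and $\alpha=\frac12$, but change the posteriors. Let $\bar y=2y-1$, and let $\bar s=1$ for group $a$ and $\bar s=-1$ for group $b$. On the strip $Q'=\{|\xi|\le1-\nu,\ |v|\le\nu/2\}$, set

$$4\pi_{sy}=(1+\bar y\xi)(1+\bar s\bar y/2)+\bar sv/2.$$

The right side is affine in $(\xi,v)$ and at least $\nu/4$. At $\pm A$, set $4\pi_{sy}=(1+\bar y\xi)(1+\bar su)$.

At every cell, $\bar y$ has mean $\xi$ and $\bar s$ has mean $u$. Thus $p_a=\frac12$, $c=2u$, and $\Delta=D$. In particular $\Delta_0=2\mu_W\to\delta$, and $L_0(P)\le\delta+o(1)$ as before.

The proof of Lemma 2(1) uses only points of $Q'$, so the case $d_M=1$ is unchanged. If $d_M\ne1$, one of $\pm M$ is overturned and (8) is at least $(1-L)/2$. This exceeds $H(L)$ for $L\le0.09$. Taking $K$ large and then $\nu$ small completes the proof. $\square$

## B Attaining the Bound

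**Proof of Theorem 3.** We first show that any $f$ with $\mathcal L(f)\le L'$ has error rate at most $e(B,L')$. Let $q(x)$ be its conditional error probability, so that $\mathbb E H(q)=B$. Define

$$(w,t)=\begin{cases}(1,\ q)&\text{if } q>\frac12,\\ (H(q),\ \frac12)&\text{otherwise.}\end{cases}$$

The conditional loss is at least $w$, so $\mathbb Ew\le L'$. Also $wH(t)=H(q)$. Finally $q\le wt$, because $H(q)\ge2q$ on $[0,\frac12]$ [8].

Weight the values of $t$ by $w\,dP/L'$, and put the remaining mass $1-\mathbb Ew/L'$ at $t=1$. This distribution has mean $\bar t\in[\frac12,1]$ with $\mathbb Eq\le L'\bar t$. Concavity of $H$ gives $H(\bar t)\ge B/L'$. Since $H$ decreases on $[\frac12,1]$, it follows that $\mathbb Eq\le e(B,L')$.

Next we use a Neyman–Pearson argument [13, 17]. Let $\lambda$ witness that $P$ is tie-free. For every $f$,

$$\text{error}(f)+\lambda\Delta(f)=P(Y=1)-\mathbb E\big[(\xi-\lambda c)1_{\{f>0\}}\big].$$

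The rule $\xi-\lambda c$ minimizes the right side and has discrepancy $\epsilon$. Its error $e'$ is therefore at most that of any feasible model. Letting $L'\downarrow L$ gives $e'\le e=e(B,L)$.

*Constant confidence.* Suppose $e<\frac12$, and use (3) with $T=\ln((1-e)/e)$. Let $w^-(x)$ and $w^+(x)$ be the conditional means of the coefficients of $g(r)$ and $g(-r)$. Both are bounded and at least $1$, and $w^+-w^-=\xi-\lambda c$. The pointwise objective is strictly convex and grows at both ends, so it is stable. Its derivative, divided by $\kappa$, is

$$w^-\sigma(\kappa(T+r))-w^+\sigma(\kappa(T-r)).$$

At $r=0$ this has the sign of $w^--w^+$. The minimizer thus has the sign of $\xi-\lambda c$, and has discrepancy $\epsilon$ for every $\kappa$.

As $\kappa\to\infty$ with $r$ fixed, the expression converges uniformly in $x$. The limit is $w^--w^+$ for $|r|<T$, $w^-$ for $r>T$, and $-w^+$ for $r<-T$. So the minimizer eventually lies in $[-T-1,T+1]$, and converges almost surely to $T\,\text{sign}(\xi-\lambda c)$. By dominated convergence, its loss tends to

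$$-(1-e')\log_2(1-e)-e'\log_2e\le H(e).$$

*Constant decision.* Let $h_{sy}(r)$ be the cross-entropy plus twice the distance from $r$ to $[\delta,1/\delta]$. The cross-entropy has slope less than $2$ in magnitude, so the minimizer is the true log-odds clipped to this interval. It accepts everyone, so $\Delta=0$.

As $\delta\to0$, its conditional loss stays bounded. It tends to the label entropy where $\xi\ge0$, and to $1$ elsewhere. The mirrored objective rejects everyone and reverses these roles. The two limiting losses sum to $1+B$, so one of them is at most $(1+B)/2$.

The better of the two constructions gives $\Psi$. When $e\ge\frac12$, only the second is needed. $\square$

## C Standard Surrogates

**Proof of Theorem 4.** Let $S$ and $Y$ be independent given $X$, with $P(S=a\mid x)=(1+u)/2$. For small $\alpha$ and $\nu$, take three symmetric pairs in coordinates $(\xi,u)$:

$$M=(1-\nu,\ \alpha),\qquad W=(1-\nu-\nu^2,\ \alpha),\qquad A=\big(1-\nu,\ -(1-\alpha)(1-2\alpha)\big).$$

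Their masses are $(1-\alpha)^2$, $\alpha(1-\alpha)$, and $\alpha$. Here $p_a=\frac12$, $c=2u$, and $\Delta=D$ as in (6). Overturning only $\pm W$ gives $D=0$, and is achieved by a rule $\xi-\lambda c$ without ties. Thus $P$ is tie-free at $0$, $\Delta_0>0$, and $L_0(P)\le\alpha+H(\nu/2)$.

Let $\tau=2\sigma(f)-1$. We measure the Lagrangians in nats, which only rescales $\lambda$. A minimizer satisfies the following first-order condition at each cell.

| Surrogate | Condition | $\lambda'$ |
|---|---|---|
| Linear | $\tau=\xi-\lambda'u$ | $4\lambda$ |
| Log-sigmoid sum | $(1+\lambda')\tau=\xi-\lambda'u$ | $2\lambda$ |
| Log-sigmoid difference | $(1-\xi\lambda'u)\tau=\xi-\lambda'u$ | $2\lambda$ |
| Sigmoid | $\tau=\xi-\lambda'u(1-\tau^2)$ | $\lambda$ |

For the difference relaxation, the two labels have weights $(1\pm\xi)(1\mp\lambda'u)/2$. A minimizer exists only if both are positive, which requires $|\lambda'u|<1$.

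In all four cases, $\tau$ has the sign of $\xi-\lambda'u$. For the sigmoid, this follows from convexity in $\tau$ and the derivative at $\tau=0$. If any decision changes, we must have $\lambda'\alpha\ge1-\nu-\nu^2$. Hence $\xi-\lambda'u\le\nu^2$ at both $M$ and $W$.

We claim that $\tau\le\nu$ at these two cells. This is immediate in the first two rows. In the third, it follows from $1-\xi\lambda'u\ge\nu$. In the fourth, $\tau\le\xi\tau^2+\nu^2$, so a positive $\tau$ satisfies $\nu\tau\le\tau(1-\xi\tau)\le\nu^2$.

By Jensen's inequality, the conditional loss is at least $1-\log_2(1+\xi\tau)\ge1-\log_2(1+\nu)$. The cells $-M$ and $-W$ are symmetric. Therefore $\mathcal L(f)\ge(1-\alpha)(1-\log_2(1+\nu))$, and small $\alpha,\nu$ give the result. $\square$

## D Extensions

**Proof of Theorem 5.** Start with a distribution $P$ from the proof of Theorem 1. Move a small fraction $\theta$ of its mass, symmetrically, to a countable dense set of new cells in $Q$, giving each positive mass. Append an independent uniform feature, so that every cell can be split. We show that any well-conditioned $f$ agrees almost surely with a function on $Q$ that has the betweenness property.

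Let $E_1,E_2$ be disjoint sets of feature values with equal mass $m>0$. Suppose $|f-r_i|\le\delta$ on $E_i$, where $r_i\in I$. Let $\pi_i$ be the law of $(S,Y)$ given $E_i$. Obtain $f''$ from $f$ by setting it to $r_i$ on $E_i$, and obtain $f'$ from $f''$ by exchanging these two values. Then

$$\mathcal W(f,f'')\le2m\delta,\qquad \mathcal W(f'',f')\le m\,\|\pi_1-\pi_2\|_1\,|r_1-r_2|.$$

Combining the two conditions in (4) and dividing by $m$, we obtain, for $\delta\le|r_1-r_2|$,

$$2\big(|r_1-r_2|-\delta\big)^2\le C^2\big(2\delta+\|\pi_1-\pi_2\|_1\,|r_1-r_2|\big).\tag{9}$$

We apply (9) three times. First, suppose $f$ has two essential values $r_1\ne r_2$ within one cell. Then $\pi_1=\pi_2$ and $\delta$ can be arbitrarily small, contradicting (9). So $f$ almost surely equals a function $F$ of the cell.

Second, taking $\delta=0$ and pieces of two cells shows that $F$ is Lipschitz. It therefore extends continuously to $Q$.

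Third, suppose $F(p)=F(q)=r_1$, and $F(z)=r_2\ne r_1$ at $z=\beta p+(1-\beta)q$. Form $E_1$ from cells near $p$ and $q$ in proportions $\beta$ and $1-\beta$, and form $E_2$ from a cell near $z$. Because (5) is affine, both $\delta$ and $\|\pi_1-\pi_2\|_1$ can be made arbitrarily small, contradicting (9). So $F$ has convex level sets, and Lemma 1 applies.

It remains to account for the new cells. They change $B(P)$ and each discrepancy by $O(\theta)$. Scoring them $0$ keeps our low-loss fair model fair and adds at most $\theta$ to its loss. For $\rho\le\frac12$, the condition $\Delta\le\rho\Delta_0$ under the new distribution implies $\Delta\le(\rho+O(\theta))\Delta_0$ under $P$. The new loss is at least $1-\theta$ times the loss under $P$. Theorem 7 with sufficiently small $\theta$ completes the proof. $\square$

**Proof of Theorem 6.** Use (5) with $\nu=L^2$. Let $\Lambda=\log_2(1/L)$, $\theta=L\Lambda^3$, and $m=\Lambda^{-5}$. Take the following pairs.

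| Pair | $\xi$ | $u$ | Mass |
|---|---|---|---|
| $M$ | $1-2\theta$ | $0$ | $m$ |
| $V$ | $1-\theta$ | $\theta/4$ | $L/\Lambda$ |
| $W$ | $1-\theta$ | $1/2$ | $L$ |
| $R$ | $1-L^2$ | $u_R$ | $m_R=1-m-L/\Lambda-L$ |

Write $\mu_p=m_pu_p$, so that $\mu_V=L^2\Lambda^2/4$ and $\mu_W=L/2$. Choose $u_R$ so that $\mu_R=\mu_V+\mu_W$, which is at most $L$ for small $L$. Then

$$D=(d_R-1)\mu_R+(1+d_V)\mu_V+(1+d_W)\mu_W.$$

The ratio $u/\xi$ is $O(L)$ at $M$ and $R$, and at least $\theta/4$ at $V$ and $W$. So some rule $\xi-\lambda c$ without ties overturns exactly $\pm V$ and $\pm W$, and has $D=0$. This shows that $P_L$ is tie-free at $0$, and that

$$L_0(P_L)\le L+L/\Lambda+mH(\theta)+H(L^2/2)=(1+o(1))L.$$

We claim that every stable model satisfies

$$G:=\mathcal L+\frac{D}{8L}\ge(1-o(1))L\Lambda.$$

If $d_R<1$, then $G\ge m_R/2-\frac14$, which tends to $\frac14$. Otherwise $D\ge0$. If also $d_M<1$, then $G\ge m/2$. If instead $d_V>-1$, then $G\ge\mu_V/(8L)=L\Lambda^2/32$. Each of these bounds exceeds $L\Lambda$ for small $L$.

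The remaining case has $D\ge0$, $d_M=1$, and $d_V=-1$. The segment from $V$ to $-W$ meets $u=0$ with weight at most $\theta/2$ on $-W$, and hence at $\xi\ge1-2\theta$. As in Lemma 2(1), $M$ lies in the triangle $(-M,V,-W)$ and $-M$ lies in its reflection. This gives $F(-W)\ge F(M)$ and $F(W)\le F(-M)$. Pooling on both sides yields

$$\mathcal L\ge(m+L)\,H\Big(\frac{m\theta+L(1-\theta/2)}{m+L}\Big)\ge(1-o(1))\,L\log_2\frac mL=(1-o(1))L\Lambda,$$

where we used $m\theta=o(L)$ and $H(x)\ge x\log_2(1/x)$. This proves the claim.

For a random stable model with $\mathbb E\Delta\le0$, we have $\mathbb E D\le0$ and so $\mathbb E\mathcal L\ge\mathbb EG$. The result follows because $H(L)\sim L\Lambda$. $\square$
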